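# Heredity after Profiling: Variable Selection for Partially Linear Interaction Models with Gaussian Predictors and a Dependent Index

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strong heredity allows interactions to be found by first finding main effects. We ask whether it still does so when the predictors depend on the index of a partially linear model. For profile forward selection it does not. Even with independent Gaussian predictors, the index can make every predictor uncorrelated with the response, both marginally and at each index value. The hidden main effects reappear when the index is used as an additional response. Suppose that the predictors are marginally Gaussian with well-conditioned covariance, that the coefficient norms and the normal error variance are bounded, and that the nonparametric component has bounded first-order Sobolev norm. For any fixed $\xi\in(0,1)$, a stepwise algorithm then retains all main effects once $\beta_{\min}^2\ge C\max(\log p,n^{\xi})/n$, whatever the dependence between predictors and index. Its cost is linear in $p$, and the rate is optimal when $\log p\ge n^\xi$. Under strong heredity and a nondegenerate profiled covariance, a second stage recovers the exact model if the interactions exceed $Cn^{-1/2}\log^{7/2}n$.

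**Keywords:** Profile Forward Selection, Strong Heredity, Stepwise Regression, Screening Consistency, Misspecified Regression

## 1. Introduction

With $p$ predictors there are about $p^2/2$ possible interactions, so fast methods examine only products of main effects that have already been selected. Xia and Yan [1] applied this idea to the partially linear model

$$Y=X^T\beta+Z^T\gamma+m(U)+\varepsilon. \tag{1}$$

Here $X\in\mathbb R^p$ is centered, $Z$ has entries $Z_{kl}=X_kX_l-E(X_kX_l)$ for $k\le l$, the index $U$ lies in $[0,1]$, and $m$ is unknown. We observe $n$ independent copies of $(X,U,Y)$. Let $\mathcal T_1,\mathcal T_2$ be the supports of $\beta,\gamma$, and let $\beta_{\min},\gamma_{\min}$ be their smallest nonzero absolute entries. Strong heredity means that $(k,l)\in\mathcal T_2$ implies $k,l\in\mathcal T_1$. Rate conditions are usually stated in terms of $\log p\lesssim n^\xi$, $|\mathcal T_1|+|\mathcal T_2|\lesssim n^{\xi_0}$ and $\beta_{\min}\gtrsim n^{-\xi_{\min}}$.

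For models without interactions, Wang [2] proved screening consistency of forward regression, and Liang, Wang and Tsai [3] extended it by profiling out $U$. Li, Jia and Song [4], who also allow measurement error, recently obtained it under conditions that include $\xi+2\xi_0+4\xi_{\min}<1$.

For Gaussian models without an index, Hao and Zhang [5] proved that hierarchical forward selection screens consistently when $\xi+6\xi_0+12\xi_{\min}<1/2$. The reason is that $Z$ is uncorrelated with $X$ [6]. Hao, Feng and Zhang [7] treated the two-stage lasso under an irrepresentable condition, with $\beta_{\min}\gtrsim\|\gamma\||\mathcal T_1|^{1/2}n^{-1/3}$. Yu, Bien and Tibshirani [8] need neither symmetry nor heredity, but scan all products. Xia and Yan [1] combined profiling with hierarchical selection in two algorithms, iPFST and iPFSM.

This combination raises a question that does not arise for either ingredient alone. Profiling is needed because $X$ depends on $U$, but conditioning on $U$ can destroy the orthogonality of $X$ and $Z$. *Can the index hide the main effects, and if so, can they still be found without scanning all products?*

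Both answers are yes. Theorem 1 constructs an index that hides every main effect. Theorem 3 shows that, for well-conditioned Gaussian $X$ and smooth $m$, no index can hide them from a regression in which $U$ is a second response. With bounded coefficient norms, the rate condition becomes

$$\xi+2\xi_{\min}<1,$$

and this boundary cannot be improved. We assume neither smoothness of $E(X\mid U)$ nor sparsity of the dependence between $X$ and $U$. Under these assumptions the rate improves on those of [5, 7] even when $m=0$.

Selecting variables that predict either the outcome or a second variable is the idea of double selection [9]. We encode the index by cumulative slices [10]; see also [11] for stepwise selection with slices. Unlike in [9], neither of our two regressions need be approximately sparse, and this is the main difficulty. We must find a model outside which every *population* gain is $O(\lambda)$. Bounds that are uniform over submodels [12], or uniformly accurate tests as assumed in [13], lead in this setting to the requirement $n\gtrsim\lambda^{-2}\log p$. For Gaussian predictors, Theorem 2 reduces it to $n\gtrsim\lambda^{-1}\log p$, provided $\log p$ exceeds a fixed positive power of $1/\lambda$. The proof shows that the output of stepwise regression has a short description. That short descriptions limit overfitting is familiar from adaptive data analysis [14].

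Section 2 describes the algorithms, Section 3 states the conditions and theorems, Section 4 works out an example, and Section 5 contains the proofs.

## 2. Variable Selection Method

### 2.1. Profile Forward Selection

For any variable $F$, write $F^*=F-E(F\mid U)$. Then (1) becomes $Y^*=X^{*T}\beta+Z^{*T}\gamma+\varepsilon$. The algorithms of [1] repeatedly add the candidate that most reduces the profiled residual sum of squares. In the first stage of iPFST the candidates are the main effects. In iPFSM, products of selected main effects are also candidates.

With $G_k=E(X_k\mid U)$ we have

$$X_kX_l=X_k^*X_l^*+G_kX_l^*+G_lX_k^*+G_kG_l.$$

Thus $Z^*$ may be correlated with $X^*$ although $Z$ is uncorrelated with $X$.

### 2.2. Stepwise Selection with the Index as a Response

Define the augmented response

$$V=\big(Y,\ (1\{U>t\})_{0\le t\le1}\big)\in\mathbb H=\mathbb R\oplus L^2[0,1].$$

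For a set $S$ of predictors, define the risk and the gain of $j\notin S$ by

$$R(S)=\min_{\theta_k\in\mathbb H}E\Big\|V-\sum_{k\in S}X_k\theta_k\Big\|^2,\qquad \Delta_j(S)=R(S)-R(S\cup\{j\}).$$

Let $\theta^S$ be the minimizer, and put $\|\theta^S_B\|^2=\sum_{j\in B}\|\theta_j^S\|^2$. Hats denote sample versions. If $x$ is the residual of the $j$th column after regression on the columns in $S$, then

$$\hat\Delta_j(S)=\frac{\big(\sum_ix_iY_i\big)^2+\int_0^1\big(\sum_{i:U_i>t}x_i\big)^2dt}{n\sum_ix_i^2}.$$

We use the following forward-backward routine $\mathrm{SW}(M,\lambda)$, similar to that of Zhang [15].

**Step 1:** Set $S=M$.

**Step 2:** If some $j\in S\setminus M$ has $\hat\Delta_j(S\setminus\{j\})<\lambda/2$, delete it. Otherwise, if $\max_{j\notin S}\hat\Delta_j(S)>\lambda$, add a maximizer.

**Step 3:** Repeat Step 2 until no move is possible, and return $S$.

### 2.3. The Two-stage Algorithm

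Fix an integer $L\ge1$ and thresholds $\lambda,\mu>0$. Put $\kappa=512\tau^{-4}$, with $\tau$ as in (A1) below. Form $L+1$ disjoint folds of size $2\lfloor n/(2L+2)\rfloor$.

**Step 1 (screening):** Set $M_0=\varnothing$. For $\ell=1,\dots,L$, compute $M_\ell=\mathrm{SW}(M_{\ell-1},\kappa^{\ell-1}\lambda)$ on fold $\ell$. Put $\hat M=M_L$.

**Step 2 (selection):** Sort the last fold by $U$, form disjoint consecutive pairs, and take differences within pairs, in the spirit of Yatchew [16]. Run $\mathrm{SW}(\varnothing,\mu)$ with the differenced $Y$ as a scalar response. The candidates are the differenced $X_j$ and $X_kX_l$ with $j,k,l\in\hat M$. Call the output $\hat{\mathcal T}$.

Thus $m(U)$ is removed only after the main effects have been found. In the setting of Theorem 4, the move bounds proved below give a total cost of $O(n^3p+n^5)$ with probability tending to one.

## 3. Asymptotic Properties of Variable Selection

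Fix $\tau\in(0,1]$ and $K\ge1$. Except in Theorem 1, constants $C,c,C_0,c_0,C_1$ depend only on $\tau,K,L$. We use the following conditions.

**(A1)** $p\ge n$, and $X\sim N(0,\Sigma)$ with all eigenvalues of $\Sigma$ in $[\tau,1/\tau]$. The joint law of $X$ and $U\in[0,1]$ is otherwise arbitrary.

**(A2)** Model (1) holds with $\varepsilon\sim N(0,\sigma^2)$ independent of $(X,U)$ and $m$ absolutely continuous. Each of $\|\beta\|,\|\gamma\|,\sigma,|m(0)|,\|m'\|_{L^2}$ is at most $K$.

**(A3)** Strong heredity holds, and the covariance matrix of $(X^*,Z^*)$ has smallest eigenvalue at least $\tau$.

First we show that these conditions do not protect profile forward selection. Call a smoother matrix $\Omega=\Omega(U_1,\dots,U_n)$ *regular* if, with probability tending to one, it reproduces affine functions, has bounded absolute row and column sums, and has entries $O(n^{-4/5})$. Local linear smoothing of a uniform index with bandwidth $n^{-1/5}$ is the standard example.

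**Theorem 1.** *Fix $s$, $\sigma$ and a nonzero $\gamma$ involving only $X_1,\dots,X_s$. There is $b_0>0$ such that the following holds for each fixed $\beta$ with support $\{1,\dots,s\}$ and $\|\beta\|\le b_0$. There are an affine $m$ and a joint law with $X\sim N(0,I_p)$ and $U$ uniform such that (A3) holds with $\tau=1/2$, the conditional means of $Y,X,Z$ given $U$ are affine, and*

$$\operatorname{Cov}(X,Y)=0,\qquad \operatorname{Cov}(X,Y\mid U=u)=0\quad\text{for all }u. \tag{2}$$

*Let $p=\lceil\exp(\log^2n)\rceil$, and let profiling be exact or use a regular smoother. With probability tending to one, neither iPFSM nor the first stage of iPFST selects any of $X_1,\dots,X_s$ within $n^{1/3}$ steps.*

After rescaling $Y$, and with all $\gamma_{kl}$, $k\le l\le s$, nonzero, this example meets the conditions of [1] with $\xi_0=\xi_{\min}=0$. Theorems 2 and 3 of [1] then assert screening in a bounded number of steps, so they require an additional assumption.

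The next theorem assumes no model for $Y$ or $U$.

**Theorem 2.** *Assume (A1) and $EY^4\le K^4$. There is $C_0$ such that, if $0<\lambda\le1/2$ and*

$$n\lambda\ge C_0\big\{\log p+\lambda^{-1/L}\log(1/\lambda)\big\}, \tag{3}$$

*then with probability at least $1-C/n$ the screening step makes at most $C/\lambda$ moves, and*

$$|\hat M|\le C/\lambda,\qquad \max_{j\notin\hat M}\Delta_j(\hat M)\le C\lambda .$$

Small population gains force all main effects into the model, which gives the main result.

**Theorem 3.** *Assume (A1) and (A2). Every set $M$ that does not contain $\mathcal T_1$ satisfies*

$$\max_{j\notin M}\Delta_j(M)\ge\frac{\tau^3\beta_{\min}^2}{1+\|m'\|_{L^2}^2}. \tag{4}$$

*Consequently there are $C_0,c_0$ such that, if (3) holds and $\lambda\le\min(1/2,c_0\beta_{\min}^2)$, then*

$$P\big(\mathcal T_1\subset\hat M,\ |\hat M|\le C/\lambda\big)\ge1-C/n.$$

**Corollary 1.** *Assume (A1), (A2) and $\log p=o(n)$. Fix $\xi\in(0,1)$ and $L>1/\xi$, and take $\lambda=2C_0\max(\log p,n^\xi)/n$. If*

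$$\beta_{\min}^2\ge C\max(\log p,n^\xi)/n \tag{5}$$

*with $C$ large enough, then $P(\mathcal T_1\subset\hat M,\ |\hat M|\le C/\lambda)\to1$.*

*Conversely, no rule that retains at most $\sqrt p$ predictors screens consistently, uniformly over (A1)–(A3), at $\beta_{\min}^2=(\log p)/(2n)$.*

The converse is the usual bound for a linear model with no interactions and no index. So when $\log p\ge n^\xi$, omitted interactions and an arbitrarily dependent index together cost only a constant factor. Screening does not use (A3), and therefore holds even if $\beta$ is not identifiable. With (A3), the whole model can be recovered.

**Theorem 4.** *In the setting of Corollary 1, assume (5) and (A3), and take $\mu=n^{-1}\log^7n$. If $\gamma_{\min}^2\ge C\mu$ with $C$ large enough, then $P(\hat{\mathcal T}=\mathcal T_1\cup\mathcal T_2)\to1$.*

The condition on $\gamma_{\min}$ does not involve $p$.

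We do not claim that the term $n^\xi$ in (5) is necessary. Normality of $X$ is used substantially in Lemma 3, since for general designs misspecified least squares can be biased when the model size exceeds $\sqrt n$ [17].

## 4. Numerical Illustration

The values in this section are computed in closed form. No simulations were run, and the tuning constants above have not been calibrated for practical use.

Let $X\sim N(0,I_p)$, $s_j=\operatorname{sign}(X_j)$ and $\psi(u)=2u-1$. Given $X$, let $U$ have density

$$1+\psi(u)(s_1+s_2+s_1s_2)/3 .$$

Then $U$ is uniform. With $\alpha=\sqrt{2/\pi}/3$, we have $E(X_j\mid U)=\alpha\psi(U)$ for $j=1,2$, and $E(X_1X_2\mid U)=3\alpha^2\psi(U)$. Put $b=3\alpha^3/(3-2\alpha^2)\approx0.0197$ and

$$Y=b(X_1+X_2)+X_1X_2-(3b/\alpha)\psi(U)+\varepsilon .$$

This model is strongly hereditary, with $E(Y\mid U)=0$ and $E(XY)=0$.

**Table 1.** *Population gains at the empty model.*

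| Regression | $X_1$ or $X_2$ | $X_j$, $j>2$ |
|---|---|---|
| $Y$ on $X$ | 0 | 0 |
| $Y^*$ on $X^*$ | 0 | 0 |
| $V$ on $X$ | $\alpha^2/30\approx0.00236$ | 0 |

The profiled product has gain $(1-3b\alpha)^2/(1-3\alpha^4)\approx0.98$. It cannot become a candidate until its parents are selected, and their profiled gains equal those of pure noise. The augmented response separates them from noise, as (4) guarantees with the lower bound $0.00032$.

## 5. Proof of Theorems

We begin with five lemmas. Standard facts on nets, Gaussian matrices, concentration on the sphere and Bernstein's inequality can be found in [18]. In the lemmas and in the proofs of Theorems 2 and 4, $n$ denotes the fold size, which changes only constants.

The first lemma is a form of the eigenvalue bounds of Das and Kempe [19]. It applies to both population and sample least squares.

**Lemma 1.** *Let $S,B$ be disjoint, and let the Gram matrix of $S\cup B$ have eigenvalues in $[a,1/a]$. Then*

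$$a^3\|\theta_B^{S\cup B}\|^2\le\sum_{j\in B}\Delta_j(S)\le a^{-2}\{R(S)-R(S\cup B)\}\le a^{-3}\|\theta_B^{S\cup B}\|^2 .$$

*In particular, $\Delta_j(S)\le a^{-1}\|\theta_j^{S\cup\{j\}}\|^2$ for $j\in B$.*

**Proof.** Let $G$ be the Gram matrix of the variables in $B$ after projecting out those in $S$. As a Schur complement, it has eigenvalues in $[a,1/a]$. With $\theta=\theta_B^{S\cup B}$, the normal equations give $\Delta_j(S)=\|(G\theta)_j\|^2/G_{jj}$ and $R(S)-R(S\cup B)=\langle\theta,G\theta\rangle$. The claims follow from $a^2I\preceq G^2\preceq G/a\preceq I/a^2$. ∎

**Lemma 2.** *$\mathrm{SW}(M,\lambda)$ stops within $4\hat R(\varnothing)/\lambda$ moves. Let $S$ be its output and let $B$ be disjoint from $S$. If the sample Gram matrix of $S\cup B$ has eigenvalues in $[a,1/a]$, then*

$$\|\hat\theta_B^{S\cup B}\|^2\le a^{-3}\lambda|B|,\qquad \|\hat\theta_j^S\|^2\ge a\lambda/2\quad(j\in S\setminus M). \tag{6}$$

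**Proof.** Each move lowers the nonnegative quantity $\hat R(S)+\frac34\lambda|S\setminus M|$ by at least $\lambda/4$. The stopping conditions and Lemma 1 give (6). ∎

For the next two lemmas, assume the conditions of Theorem 2. Put $R_0=2K^2+1$ and $D=\lceil8R_0/\lambda\rceil+1$. Let $\mathcal E$ be the event that

$$\sum_iY_i^2\le2K^2n,\qquad \tfrac12\Sigma_S\preceq\hat\Sigma_S\preceq2\Sigma_S\quad\text{for all }|S|\le D .$$

By (3), $D\log p/n$ is as small as we wish when $C_0$ is large. Chebyshev's inequality and Gaussian singular value bounds then give $P(\mathcal E^c)\le1/n+2p^De^{-cn}\le C/n$. On $\mathcal E$ we have $\hat R(\varnothing)\le R_0$.

The next bound does not depend on $|M|$, although the regression is misspecified.

**Lemma 3.** *Let $M,A$ be fixed disjoint sets with $A\neq\varnothing$ and $|M\cup A|\le D$. If $|A|+\log n\le q\le n$, then*

$$P\big(\mathcal E,\ \|\hat\theta_A^{M\cup A}-\theta_A^{M\cup A}\|^2>C_1q/n\big)\le e^{-q}.$$

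**Proof.** Let $G=\operatorname{Cov}(X_A\mid X_M)$ and $W=G^{-1/2}\{X_A-E(X_A\mid X_M)\}$. Then $W$ is standard normal and independent of $X_M$. Let $r$ be the population residual of $V$ on $X_{M\cup A}$. Bold letters denote stacked observations, and $\Pi$ is the projection onto the columns of $\mathbf X_M$. Partial regression gives

$$\hat\theta_A^{M\cup A}-\theta_A^{M\cup A}=G^{-1/2}\{\mathbf W^T(I-\Pi)\mathbf W\}^{-1}\mathbf W^T(I-\Pi)\mathbf r. \tag{7}$$

Schur complements are monotone, so $\mathbf W^T(I-\Pi)\mathbf W\succeq(n/2)I$ on $\mathcal E$.

Let $\rho$ be one coordinate of $r$. It equals $Y$ or $1\{U>t\}$, minus a centered normal variable of variance at most $K^2$. Hence $E(W\rho)=0$, $E\rho^4\le C$, and $1_{\mathcal E}\|\boldsymbol\rho\|$ has $L^{3q}$ norm at most $C\sqrt n$. We claim that

$$\big\|1_{\mathcal E}\,\mathbf W^T(I-\Pi)\boldsymbol\rho\big\|_{L^q}\le C\sqrt{nq}. \tag{8}$$

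With $\pi=|M|/n$, write

$$\mathbf W^T(I-\Pi)\boldsymbol\rho=(1-\pi)\sum_iW_i\rho_i-\sum_i(\Pi_{ii}-\pi)W_i\rho_i-\sum_{i\ne l}W_i\Pi_{il}\rho_l .$$

*First term.* The unit sphere has a $1/2$-net of size at most $5^{|A|}\le5^q$. It therefore suffices to bound the $L^q$ norm of $1_{\mathcal E}\sum_i\omega_i\rho_i$, where $\omega=v^TW$ for a fixed unit vector $v$.

Put $z=\sqrt{n/q}$ and $\zeta=\omega\rho1\{|\rho|\le z\}$. For integers $k\ge2$, Cauchy–Schwarz gives

$$E|\zeta|^k\le z^{k-2}E(|\omega|^k\rho^2)\le Ck!\,z^{k-2}.$$

Since $E(\omega\rho)=0$, we also have $|E\zeta|\le E(|\omega|\rho^2)/z\le C/z$. Bernstein's inequality yields

$$\Big\|\sum_i\zeta_i\Big\|_{L^q}\le C(\sqrt{nq}+zq+n/z)\le C\sqrt{nq}.$$

The remaining part of the sum is at most $\|\boldsymbol\rho\|N^{1/2}$ in absolute value, where $N=\sum_i\omega_i^21\{|\rho_i|>z\}$. Now

$$Ee^{N/8}\le\big\{1+(Ee^{\omega^2/4})^{1/2}P(|\rho|>z)^{1/2}\big\}^n\le(1+C/z^2)^n\le e^{Cq}.$$

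Thus $\|N\|_{L^q}\le Cq$, and Hölder's inequality gives the required bound.

*Second term.* Its norm is at most $\|\mathbf W\|_{op}\,\|\boldsymbol\rho\|\max_i|\Pi_{ii}-\pi|$. The first factor has $L^{3q}$ norm at most $C\sqrt n$. The range of $\Pi$ is a uniformly distributed subspace, so concentration on the sphere gives $\|\Pi_{ii}-\pi\|_{L^{3q}}\le C\sqrt{q/n}$. Since $q\ge\log n$, the maximum over $i$ obeys the same bound up to a constant. Apply Hölder's inequality.

*Third term.* It equals four times the average, over all $\mathcal I\subset\{1,\dots,n\}$, of

$$\sum_{i\in\mathcal I}W_i\sum_{l\notin\mathcal I}\Pi_{il}\rho_l .$$

Fix $\mathcal I$ and enlarge $\mathcal E$ to the event $\sum_{l\notin\mathcal I}Y_l^2\le2K^2n$. Condition on $\mathbf X_M$ and on all observations outside $\mathcal I$. The $W_i$, $i\in\mathcal I$, remain independent standard normal vectors. The displayed sum is therefore a standard normal vector multiplied by a scalar that is at most $(\sum_{l\notin\mathcal I}\rho_l^2)^{1/2}$. On the enlarged event its $L^q$ norm is at most $C\sqrt{|A|+q}\,\sqrt n$. Averaging over $\mathcal I$ proves (8).

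Minkowski's inequality in $L^{q/2}$, applied to the integral over $t$ of the squared norms, extends (8) from $\boldsymbol\rho$ to $\mathbf r$. Equation (7) and Markov's inequality finish the proof. ∎

In the next lemma, each selected variable costs $\log(1/\lambda)$ where a direct union bound would charge $\log p$. Put $a=\tau/2$ and $J=16R_0a^{-6}/\lambda$.

**Lemma 4.** *Fix $M$ and $\lambda'\ge\lambda$, and write $\mathrm{SW}(M,\lambda')=M\cup A$ with $A\cap M=\varnothing$. On a subevent of $\mathcal E$ of probability at least $1-C/n$, for every $B$ disjoint from $M\cup A$ with $|M\cup A\cup B|\le D$,*

$$\|\theta_A^{M\cup A}\|^2\ge a\lambda'|A|/8, \tag{9}$$

$$\|\theta_B^{M\cup A\cup B}\|^2\le3a^{-3}\lambda'|B|+6C_1|A|\log J/n. \tag{10}$$

**Proof.** Call a sequence $j_1,\dots,j_h$ of distinct indices outside $M$ a *chain* if

$$\Delta_{j_i}(M\cup\{j_1,\dots,j_{i-1}\})>a^4\lambda/16\qquad(1\le i\le h).$$

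Chains are defined by population quantities, so they are not random. By Lemma 1, the gains outside any set sum to at most $a^{-2}R_0$. Each chain therefore has at most $J$ one-step extensions.

Say that a set disjoint from $M$ has *type* $(h,f)$ if it consists of a chain of length $h$ and $f$ further indices. There are at most $J^hp^f$ such sets. Apply Lemma 3 to each such set $A'$ with $f\ge1$ and $|M\cup A'|\le D$, taking

$$q=2h\log J+2(f+1)\log p .$$

For large $C_0$ we have $3\le J\le p$ and $h+f+\log n\le q\le n$. The failure probabilities sum to at most $p^{-2}\sum_{h,f}J^{-h}p^{-f}\le4p^{-2}$. We may also assume $4C_1\log p/n\le a\lambda/16$. Thus, with probability at least $1-C/n$, the event $\mathcal E$ holds and all these sets satisfy

$$\|\hat\theta_{A'}^{M\cup A'}-\theta_{A'}^{M\cup A'}\|^2\le\frac{2C_1h\log J}{n}+\frac{a\lambda f}{16}. \tag{11}$$

We work on this event. A nonempty output $A$ has type $(0,|A|)$, so (6) and (11) give

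$$a\lambda'|A|/2\le2\|\theta_A^{M\cup A}\|^2+a\lambda|A|/8 .$$

This proves (9), which is trivial for empty $A$.

Next take a chain $H\subset A$ that cannot be extended within $A$. Put $h=|H|$ and $f=|A\setminus H|$. Every $j\in A\setminus H$ has $\Delta_j(M\cup H)\le a^4\lambda/16$, so Lemma 1 gives $\|\theta_{A\setminus H}^{M\cup A}\|^2\le a\lambda f/16$. The corresponding sample coefficients are large by (6). If $f\ge1$, then (11) implies

$$\frac{a\lambda f}{2}\le\|\hat\theta_{A\setminus H}^{M\cup A}\|^2\le\frac{a\lambda f}{8}+\frac{4C_1h\log J}{n}+\frac{a\lambda f}{8}.$$

Hence $a\lambda f/16\le C_1h\log J/n$, and this also holds for $f=0$.

For nonempty $B$, the set $A\cup B$ has type $(h,f+|B|)$. By the last inequality, its error in (11) is at most $3C_1|A|\log J/n+a\lambda|B|/16$. Combining this with $\|\hat\theta_B^{M\cup A\cup B}\|^2\le a^{-3}\lambda'|B|$ from (6) proves (10). ∎

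**Lemma 5.** *Assume (A1) and (A3). Let $F$ be a fixed subvector of $(X,Z)$ of length $d\le n^2$, and let $k=O(n/\log^7n)$. Let $\hat G$ be the sample Gram matrix of its $n/2$ paired differences. With probability tending to one, uniformly in the choice of $F$, all principal submatrices of $\hat G$ of order at most $k$ have eigenvalues in $[\tau,9\tau^{-2}]$.*

**Proof.** Let $\|\cdot\|_{(k)}$ be the largest operator norm of such a submatrix. We use the inequality of Rudelson and Vershynin [20]; see [21, Lemma 12.36]. For fixed $x_1,\dots,x_N\in\mathbb R^d$, $k\le N$ and independent random signs $\epsilon_i$, it states that

$$E\Big\|\sum_i\epsilon_ix_ix_i^T\Big\|_{(k)}\le C\max_i\|x_i\|_\infty\sqrt{k\log(8d)\log(9N)}\,\log(4k)\Big\|\sum_ix_ix_i^T\Big\|_{(k)}^{1/2}.$$

Let $N\in\{n/2,n\}$, let the $x_i$ be random and independent given a $\sigma$-field $\mathcal F$, and put $\Gamma=N^{-1}\sum_ix_ix_i^T$. Suppose that $E\max_i\|x_i\|_\infty^2\le C\log^2n$ and $E\|E(\Gamma\mid\mathcal F)\|_{(k)}\le C$. Write $e_n=E\|\Gamma-E(\Gamma\mid\mathcal F)\|_{(k)}$. Symmetrization and Cauchy–Schwarz give

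$$e_n\le C\sqrt{k/n}\,(\log n)^3\,(e_n+C)^{1/2},\qquad\text{so}\quad e_n\to0. \tag{12}$$

The entries of $F$ are subexponential. Hence the bound on the maximum holds for the $F_i$, for their differences, and by Jensen's inequality for the $F_i^*$. The Gaussian variance formula for quadratic forms gives $E(FF^T)\preceq2\tau^{-2}I$.

Let $\mathcal U=\sigma(U_1,\dots,U_n)$. Apply (12) to the $F_i^*$ and to the $F_i$, with trivial $\mathcal F$, and then take conditional expectations given $\mathcal U$. In the norm $\|\cdot\|_{(k)}$ and in mean,

$$\frac1n\sum_i\operatorname{Cov}(F_i\mid U_i)-E(F^*F^{*T})\to0,\qquad \frac1n\sum_iE(F_iF_i^T\mid U_i)-E(FF^T)\to0 .$$

Given $\mathcal U$, the pairing is fixed and the $F_i$ are independent. Therefore

$$\frac2n\sum_i\operatorname{Cov}(F_i\mid U_i)\preceq E(\hat G\mid\mathcal U)\preceq\frac4n\sum_iE(F_iF_i^T\mid U_i).$$

Finally apply (12) to the differences, with $\mathcal F=\mathcal U$. The eigenvalues in question lie in $[2\tau-o_p(1),\,8\tau^{-2}+o_p(1)]$. ∎

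### Proof of Theorem 1

For $x\in\mathbb R^s$, let $g(x)$ be the centered quadratic polynomial representing $X^T\beta+Z^T\gamma$. Put $v=\beta/\|\beta\|$, and let $E_0$ denote expectation under $N(0,I_s)$. There are bounded functions $h_1,h_2$ such that

$$E_0h_1=0,\qquad E_0(h_1x)=v,\qquad E_0(h_1g)=1,\qquad E_0(h_1xg)=0,$$

$$E_0(h_2xg)=v,\qquad h_2\perp\text{all polynomials of degree at most }2.$$

Indeed, since $\gamma\ne0$, each line prescribes inner products with a linearly independent family of polynomials. Solve for a combination of that family multiplied by the indicator of the unit ball. The Gram matrices over the ball are invertible and continuous in $\beta$, including at $\beta=0$. Hence $h_1,h_2$ are bounded uniformly over $\|\beta\|\le1$.

Put $\psi(u)=2u-1$ and $\alpha=\sqrt{3\|\beta\|}$. Give $(X_1,\dots,X_s,U)$ the density

$$1+\alpha\psi(u)h_1(x)+\alpha^2\{\psi(u)^2-1/3\}h_2(x)$$

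relative to the product of $N(0,I_s)$ and the uniform law. Let the other predictors be independent standard normal variables. For small $b_0$ the density lies in $[1/2,3/2]$, and both marginals are unchanged. Every conditional variance is thus at least half the unconditional one, which gives (A3). Conditional means of quadratic polynomials are affine in $u$. For the first $s$ predictors,

$$E(X\mid u)=\alpha\psi v,\qquad E(g\mid u)=\alpha\psi,\qquad E(Xg\mid u)=\beta+\alpha^2(\psi^2-1/3)v=\alpha^2\psi^2v .$$

So $\operatorname{Cov}(X,g\mid u)=0$. Taking $m=-\alpha\psi$ gives $E(Y\mid U)=0$, and (2) follows.

We turn to the algorithms. Write $\langle\cdot,\cdot\rangle_n$ for the averaged sample inner product, and let $F,F'$ range over $Y$ and the entries of $X,Z$. Given the indices, the profiled observations are independent and centered, with $L^q$ norms at most $Cq$. We use Burkholder's inequality for martingale differences in the form $\|\sum d_i\|_{L^q}\le q(\sum\|d_i\|_{L^q}^2)^{1/2}$. Take $q=\lceil\log p\rceil$, so that a maximum over the $O(p^4)$ pairs costs only a constant. Then

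$$\max_{F,F'}|\langle F^*,F'^*\rangle_n-E(F^*F'^*)|=O_p(\delta_n),\qquad\delta_n=n^{-1/2}\log^6n .$$

A regular smoother replaces $\mathbf F^*$ by $(I-\Omega)\mathbf F=(I-\Omega)\mathbf F^*$. It changes each inner product by $n^{-1}\mathbf F^{*T}\Lambda\mathbf F'^*$, where $\Lambda=\Omega^T\Omega-\Omega-\Omega^T$. Both $\sum_i|\Lambda_{ii}|$ and $\sum_{i,l}\Lambda_{il}^2$ are $O(n^{1/5})$. Use the triangle inequality on the diagonal, and Burkholder's inequality twice on each triangular part. The bilinear form then has conditional $L^q$ norm $O(q^4n^{1/5})$. So smoothing changes all inner products by $o_p(n^{-1/2})$, uniformly.

Call a term *null* if it involves only predictors with $j>s$. Null terms have variance at least one. They are uncorrelated with each other and with $Y^*,X_1^*,\dots,X_s^*$. Let $S$ be any set of at most $n^{1/3}$ null terms. Uniformly in $S$, its sample Gram matrix has smallest eigenvalue at least $1-o_p(1)$. Projecting out $S$ therefore changes the inner products among the response and the unselected main effects by $O_p(n^{1/3}\delta_n^2)=o_p(n^{-1/2})$.

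For $j\le s$, (2) gives $\langle X_j^*,Y^*\rangle_n=O_p(n^{-1/2})$. The gain of $X_j$ is thus $O_p(1/n)$, uniformly in $S$. Given $\mathbf Y^*$, the variables $\sqrt n\langle X_j,Y^*\rangle_n/\langle Y^*,Y^*\rangle_n^{1/2}$, $j>s$, are independent standard normal. With probability tending to one, more than $n$ of them exceed $\sqrt{\log p}$. Hence some null main effect outside $S$ always has gain at least $c\log p/n$, and it is preferred to $X_1,\dots,X_s$. Only products of selected main effects can be candidates, so by induction every selected term is null. ∎

### Proof of Theorem 2

Put $\lambda_\ell=\kappa^{\ell-1}\lambda$ and $A_\ell=M_\ell\setminus M_{\ell-1}$. The set $M_{\ell-1}$ is independent of fold $\ell$, so Lemma 4 applies conditionally on the earlier folds. With probability at least $1-C/n$, its event holds for all $L$ folds. By Lemma 2, the total number of moves is then at most

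$$\sum_\ell4R_0/\lambda_\ell\le8R_0/\lambda\le D-1 .$$

This also bounds $|\hat M|$.

Let $\delta=6C_1\log J/(n\lambda)$. Since $\log J\le C\log(1/\lambda)$, condition (3) with large $C_0$ gives $\delta\le\lambda^{1/L}$. Apply (9) on fold $\ell+1$, and (10) on fold $\ell$ with $B=A_{\ell+1}$. As $a\kappa/8=4a^{-3}$,

$$4a^{-3}\lambda_\ell|A_{\ell+1}|\le\big\|\theta_{A_{\ell+1}}^{M_{\ell+1}}\big\|^2\le3a^{-3}\lambda_\ell|A_{\ell+1}|+\delta\lambda|A_\ell| .$$

Thus $|A_{\ell+1}|\le\delta|A_\ell|$, and so $\delta|A_L|\le\delta^L|A_1|\le4R_0$. Finally use (10) on fold $L$ with $B=\{j\}$, together with Lemma 1. For every $j\notin\hat M$,

$$\Delta_j(\hat M)\le a^{-1}(3a^{-3}\lambda_L+4R_0\lambda)\le C\lambda .\qquad∎$$

### Proof of Theorem 3

Let $w=(1,-m')\in\mathbb H$. Since $m(U)=m(0)+\int_0^1m'(t)1\{U>t\}\,dt$,

$$\langle w,V\rangle=X^T\beta+\{Z^T\gamma+m(0)+\varepsilon\}.$$

The term in braces is orthogonal to every $X_j$, because odd moments of $X$ vanish. Least squares is linear in the response, so $\langle w,\theta_j^S\rangle=\beta_j$ for $j\in S$ whenever $S\supset\mathcal T_1$. With $B=\mathcal T_1\setminus M$, Lemma 1 gives

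$$\beta_{\min}^2|B|\le\|w\|^2\|\theta_B^{M\cup B}\|^2\le\|w\|^2\tau^{-3}|B|\max_{j\notin M}\Delta_j(M).$$

This is (4). Conditions (A1) and (A2) bound $EY^4$ in terms of $\tau,K$, so Theorem 2 applies. For small $c_0$, its conclusion contradicts (4) unless $\mathcal T_1\subset\hat M$. ∎

### Proof of Corollary 1

For large $n$ we have $\lambda\le1/2$ and $\lambda^{-1/L}\log(1/\lambda)\le n^{1/L}\log n\le n^\xi$. Hence (3) holds, and (5) gives $\lambda\le c_0\beta_{\min}^2$.

For the converse we use Fano's argument. Take $\Sigma=I$, $U$ independent of $X$, $\gamma=0$, $m=0$ and $\sigma=1$. Let $\beta$ have a single nonzero entry $b$, at a uniformly random position $j_0$. Each resulting sample law has Kullback–Leibler divergence $nb^2/2$ from the law with $\beta=0$. Under the latter, a list $\tilde M$ of size at most $\sqrt p$ contains $j_0$ with probability at most $p^{-1/2}$. Data processing gives

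$$P(j_0\in\tilde M)\log\sqrt p\le nb^2/2+\log2 .$$

At $b^2=(\log p)/(2n)$ this probability is at most $1/2+o(1)$. ∎

### Proof of Theorem 4

Condition on the first $L$ folds, and suppose that $\mathcal T_1\subset\hat M$ and $|\hat M|\le C/\lambda=o(n)$. There are then at most $n^2$ candidates. By strong heredity they include $\mathcal T=\mathcal T_1\cup\mathcal T_2$.

Let $\vartheta$ be their true coefficient vector, and put $\vartheta_{\min}=\min(\beta_{\min},\gamma_{\min})$. By (5) and the condition on $\gamma_{\min}$, the ratio $\vartheta_{\min}^2/\mu$ exceeds a large constant. In particular $|\mathcal T|\le2K^2/\mu$. With probability tending to one, Lemma 2 bounds the size of $S=\hat{\mathcal T}$ by $C/\mu$. Lemma 5 then covers all Gram matrices used below.

The differenced error vector is the sum of two parts. The first consists of independent $N(0,2\sigma^2)$ variables, independent of the design. The second consists of increments of $m$ over intervals with disjoint interiors, so its Euclidean norm is at most $\int|m'|\le K$.

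Each error $\hat\theta_j^{\mathcal T}-\vartheta_j$ is the inner product of this error vector with a design-dependent vector of norm $O(n^{-1/2})$. Each gain $\hat\Delta_j(\mathcal T)$ is the square of such an inner product. A Gaussian union bound gives, with probability tending to one and $\nu=C\log n/n$,

$$\max_{j\in\mathcal T}|\hat\theta_j^{\mathcal T}-\vartheta_j|^2\le\nu,\qquad\max_{j\notin\mathcal T}\hat\Delta_j(\mathcal T)\le\nu .$$

As in [15], we compare the fits on $S$ and $\mathcal T$ through their union, extending coefficient vectors by zeros. Pythagoras' theorem, Lemma 1 and the stopping rule give

$$\|\hat\theta^S-\hat\theta^{S\cup\mathcal T}\|^2\le C\{\hat R(S)-\hat R(S\cup\mathcal T)\}\le C\mu|\mathcal T\setminus S|,$$

$$\|\hat\theta^{\mathcal T}-\hat\theta^{S\cup\mathcal T}\|^2\le C\{\hat R(\mathcal T)-\hat R(S\cup\mathcal T)\}\le C\nu|S\setminus\mathcal T| .$$

On $\mathcal T\setminus S$, the entries of $\hat\theta^{\mathcal T}$ are at least $\vartheta_{\min}/2$ in absolute value. On $S\setminus\mathcal T$, the squared entries of $\hat\theta^S$ are at least $c\mu$ by (6). Hence

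$$\tfrac14\vartheta_{\min}^2|\mathcal T\setminus S|+c\mu|S\setminus\mathcal T|\le\|\hat\theta^S-\hat\theta^{\mathcal T}\|^2\le C\mu|\mathcal T\setminus S|+C\nu|S\setminus\mathcal T| .$$

Since $\vartheta_{\min}^2/\mu$ is large and $\nu=o(\mu)$, both set differences are empty. ∎
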